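\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact selection of morphologies in a nonlocal ternary mixture by a localized solvent control: symmetric blends in 2D and 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonlocal polymer--polymer--solvent system in a periodic box of dimension two or three. The control adds or removes solvent in an arbitrary open window. We assume equal amounts of the two polymers, no solvent exchange outside the window, and a radially decreasing, compactly supported potential whose Fourier coefficients have an exponential lower bound. We prove that every state in which the two polymer densities are not identical can be steered exactly, in finite time, to a lamellar, a columnar or (in 3D) a bicontinuous equilibrium. The control can be arbitrarily small, and all concentrations stay nonnegative. The period and the residual solvent fraction can be prescribed in explicit ranges. These are nonempty when the temperature is subcritical and the interaction range is small compared with the box. We also prove local exact controllability to trajectories that pass through a nondegenerate pattern, with or without bulk evaporation.
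\end{abstract}

\section{Introduction}

The active layer of an organic solar cell forms while two polymers separate in an evaporating solvent. The device works well only if each polymer phase offers a connected path to an electrode. Lyons, Cirillo and Muntean \cite{LCM} proposed to select such morphologies through the evaporation mechanism, in a model derived by Marra and Mourragui \cite{MM}. Kundu and Muntean \cite{KM} turned this proposal into a control problem. In 2D, they obtained optimal controls and first-order conditions for tracking a solvent distribution. Simulations show that evaporation can change the way the polymers coarsen \cite{CJMM}. These works leave open whether a \emph{prescribed} arrangement of the polymers can be produced by acting on the solvent alone.

We answer this question affirmatively for symmetric blends, under assumptions (A1)--(A4) below and with solvent exchanged only through the control window. Choose a class of morphologies (lamellar, columnar or bicontinuous), a period $2\pi/n$ with $n<N$, where $N$ is given by (A4), and a positive residual solvent fraction at which the mixed state is unstable to that period. Theorem \ref{main} provides an equilibrium with these features that is reached exactly, in finite time, from every initial state in which the two polymer densities differ. The window and the bound on the control are arbitrary. Once the target is reached, the control is switched off and the morphology stays. For $n\ge2$ the targets are not even local minimizers of the free energy (Remark \ref{saddle}).

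There are two obstacles. First, the control reaches the polymers only through a first-order coupling, and the system is nonlocal. First-order couplings can destroy controllability even for local systems \cite{DL}, and nonlocal terms cannot be absorbed in Carleman estimates. The results of \cite{FLZ,LZ} require analytic kernels, which excludes compactly supported potentials; see \cite{survey,Olive} for later developments. We use instead that convolution preserves the analyticity of the \emph{solution}. Information then passes from the solvent to the polymers along the gradient flow of the mean field. Second, our route between morphologies runs close to the mixed state, where the polymers cannot be controlled at all. After rescaling the amplitude we find a bilinear system whose eigenvalues cross as the solvent fraction varies. At a crossing, a coarse pattern can be exchanged for a fine one.

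Among related results, \cite{KMP} stabilizes equilibria of multi-species gradient flows locally, by potentials acting on the species. Global results for the local Cahn--Hilliard equation, with a force on the order parameter itself, appear in \cite{HMT}. We know of no earlier controllability result for the present model. Several of our tools are borrowed. Observability through analyticity and telescoping series comes from \cite{AEWZ,EMZ}, and the quadratic time iteration follows \cite{ACU}. Motion along connected sets of steady states goes back to \cite{CT}; see also \cite{PTZ,LXZ}. The projective view of bilinear systems is classical in finite dimension \cite{CK}.

\subsection{Model equations}

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\in\{2,3\}$, let $\omega\subset\Omega$ be the window, and put $S=(0,T)$. The state equations, referred to as $(\mathcal P)$, are
\begin{align}
\partial_t m&=\nabla\cdot[\nabla m-2\beta(\phi-m^2)(\nabla J*m)],\\
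\partial_t\phi&=\nabla\cdot[\nabla\phi-2\beta m(1-\phi)(\nabla J*m)]+\alpha(1-\phi)+1_\omega\theta
\end{align}
in $S\times\Omega$, with $(m,\phi)(0)=(m_0,\phi_0)$. Here $\beta$ is the inverse temperature, $J$ the potential, $\alpha$ the bulk evaporation rate and $\theta$ the control. The polymer densities are $u_\pm=(\phi\pm m)/2$ and the solvent density is $u_0=1-\phi$. The physical states thus form the set
\[
\Sigma=\{(m,\phi)\in L^\infty(\Omega)^2:\ |m|\le\phi\le1\}.
\]
An additive control need not preserve $\Sigma$, so we impose $(m,\phi)(t)\in\Sigma$ as a state constraint.

\subsection{Organization of this work}

Section 2 contains the assumptions and basic estimates. Section 3 treats the linearized and adjoint systems and proves local exact controllability. In Section 4 we construct the target morphologies and prove the main result. Section 5 lists what remains open.

\section{Preliminaries}

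\subsection{Notations}

We write $\bar u$ for the mean and $\hat u(q)$, $q\in\mathbb Z^d$, for the Fourier coefficients of a periodic function $u$. We set
\[
K=2\beta J,\qquad \hat K(q)=\int_{\mathbb R^d}K(x)e^{-iq\cdot x}\,dx,\qquad k_n=\hat K(ne_1).
\]
For $\rho\ge0$, $A_\rho$ is the Banach algebra of real functions with
\[
\|u\|_\rho=\sum_q e^{\rho|q|}|\hat u(q)|<\infty .
\]
We abbreviate $\|\cdot\|=\|\cdot\|_0$ and $X=A_0\times A_0$. The embedding $H^s\subset A_0$ is compact for $s>3/2$, and $A_0\subset C(\Omega)$. Convolution with $K$ or $\nabla K$ is bounded on $A_\rho$, uniformly in $\rho$. For $0<t\le1$,
\begin{equation}\label{heat}
\|e^{t\Delta}\nabla u\|\le Ct^{-1/2}\|u\|,\qquad \|e^{t\Delta}u\|\le Ct^{-3/4}\|u\|_{L^2}.
\end{equation}
For a constant $c$, the operator $L_c=\Delta-c\,\Delta K*$ has the eigenvalues
\[
\lambda(q,c)=|q|^2(c\hat K(q)-1),\qquad\text{and we put}\quad \lambda_n(c)=n^2(ck_n-1).
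\]

\subsection{Working assumptions}

\begin{itemize}
\item[(A1)] $\beta>0$, $\alpha\ge0$, $\omega$ is open and nonempty, and a control bound $\theta_*>0$ is given.
\item[(A2)] $J\in C^2(\mathbb R^d)$ is radial, has integral one, vanishes for $|x|\ge R$, and has negative radial derivative for $0<|x|<R$.
\item[(A3)] $|\hat K(q)|\ge C_J^{-1}e^{-C_J|q|}$ for all $q\in\mathbb Z^d$ and some $C_J>0$.
\item[(A4)] $N\ge2$ is an integer with $NR\le\pi$ and $N^2(k_N-1)>k_1-1$.
\end{itemize}
Assumptions (A1)--(A3) hold throughout, while (A4) is used only in Section 4. It says that the mode $N$ grows faster than the mode $1$ in the dry mixed state.

For example, the normalized kernel $(1-|x|/R)_+^4(1+4|x|/R)$ satisfies (A2). It satisfies (A3) because its Fourier transform is bounded below by a negative power of $1+|q|$ \cite{Wendland}. Moreover $k_n\to2\beta$ as $R\to0$. Hence (A4) holds for any $\beta>1/2$ and any $N\ge2$ once $R$ is small. For $\beta\le1/2$, testing the first equation with $m$ shows that there are no patterned equilibria.

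\begin{lemma}\label{kernel}
If $n\ge1$ and $nR\le\pi$, then $k_1>\dots>k_n>0$, and $|\hat K(q)|\le k_n$ for $q\in n\mathbb Z^d\setminus\{0\}$. Under (A4), $k_N>1$, and there is $c_*\in(0,1)$ with $\lambda_1(c_*)=\lambda_N(c_*)>0$.
\end{lemma}

\begin{proof}
Monotonicity follows from $k_n=\int K\cos(nx_1)$, since $n|x_1|\le\pi$ on the support of $K$. After permuting coordinates we may take $q_1=jn\ne0$. Then
\[
\hat K(q)=\int(-\partial_1K)\,\frac{\sin (q_1x_1)}{q_1}\prod_{i>1}\cos(q_ix_i)\,dx .
\]
Since $(-\partial_1K)\sin(nx_1)\ge0$ and $|\sin(jnx_1)|\le|j||\sin(nx_1)|$, we get $k_n>0$ and the stated bound.

The affine function $\lambda_N-\lambda_1$ is negative at $0$ and, by (A4), positive at $1$. At its root, $N^2(c_*k_N-1)=c_*k_1-1>c_*k_N-1$. Hence $c_*k_N>1$.
\end{proof}

\subsection{Concept of solution and basic properties}

We embed $(\mathcal P)$ in a family $(\mathcal P_\kappa)$, $0\le\kappa\le1$. With $y=(\mu,\phi)$, $V=K*\mu$ and $a=\phi-\kappa\mu^2$, it reads
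\begin{align*}
\partial_t\mu&=\Delta\mu-\nabla\cdot(a\nabla V),\\
\partial_t\phi&=\Delta\phi-\kappa\nabla\cdot(\mu(1-\phi)\nabla V)+\alpha(1-\phi)+1_\omega\theta .
\end{align*}
Thus $(\mathcal P_1)=(\mathcal P)$. For $0<\varepsilon\le1$, the pair $(\varepsilon\mu,\phi)$ solves $(\mathcal P)$ exactly when $(\mu,\phi)$ solves $(\mathcal P_{\varepsilon^2})$. The mean $\bar\mu$ is conserved.

\begin{definition}
Given $\theta\in L^\infty$, a \emph{solution} is a bounded pair in $L^2(S;H^1)\cap H^1(S;H^{-1})$ that satisfies the equations weakly. It is \emph{free} if $\theta=0$. A control for $(\mathcal P)$ is \emph{admissible} if $|\theta|\le\theta_*$ and the solution stays in $\Sigma$. An \emph{equilibrium} is a stationary solution in $\Sigma$ of $(\mathcal P)$ with $\alpha=\theta=0$.
\end{definition}

\begin{definition}
Let $1\le r\le d$ and $x'=(x_1,\dots,x_r)$. A continuous pair $(m,\phi)$ with $|m|<\phi<1$ is \emph{$r$-regular} if it depends only on $x'$ and $K*m$ has a critical point with definite Hessian in $x'$. If $r<d$, we also require that $\phi-m^2$ is not constant.
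\end{definition}

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] Solutions are unique and depend continuously in $L^2$ on the initial data, among uniformly bounded solutions. Data in $X$ give a local solution in $C([0,T];X)$. On any compact interval of existence, it depends continuously on $\kappa$ and on the data in $X$.
\item[(ii)] If a free solution satisfies $\|y\|\le M$ on $[t-t_0,t]$, then $\|y(t)\|_\rho\le2M+1$ for some $\rho=\rho(M,t_0)>0$.
\item[(iii)] Consider $(\mathcal P)$ with data in $\Sigma$. Let either $\theta=0$, or $\alpha=0$ and $\theta=-\theta_*u_+u_-$. Then the solution is global and stays in $\Sigma$. For each $t_0>0$ it is bounded in $X$ on $[t_0,\infty)$, uniformly in the data.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The fluxes are cubic polynomials in $\mu$, $\phi$ and $\nabla K*\mu$. Stability in $L^2$ follows from the energy estimate and Gr\"onwall's inequality. The remaining claims follow from the contraction principle for Duhamel's formula, using \eqref{heat}.

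(ii) We argue as in \cite{FT}, on Galerkin approximations. Shift the time origin and put $\mathcal N(t)=\|y(t)\|_t$. The algebra property gives
\[
\mathcal N'\le C+\sum_q\big[C(1+\mathcal N)^2(1+|q|)-|q|^2\big]e^{t|q|}|\hat y(q)|\le C(1+\mathcal N)^5 .
\]
So $\mathcal N\le2M+1$ for a time depending only on $M$.

(iii) For $\theta=0$, existence and invariance of $\Sigma$ are proved in \cite{LCM}. In both cases the contraction principle gives a local bounded solution. With $V=K*m$, the densities solve
\begin{equation}\label{species}
\partial_tu_\sigma=\Delta u_\sigma-\nabla\cdot\big(u_\sigma(\sigma-m)\nabla V\big)+s_\sigma,\qquad\sigma\in\{-1,0,1\},
\end{equation}
where $s_\pm=-s_0/2=(\alpha u_0+1_\omega\theta)/2$. If $\theta=0$, the maximum principle gives first $u_0\ge0$ and then $u_\pm\ge0$. For the feedback it gives first $u_\pm\ge0$ and then $u_0\ge0$. The densities sum to one, so the solution is global. Bounded fluxes give uniform $C^{0,s}$ bounds in space for $t\ge t_0/2$ and all $s<1$. The fluxes are then H\"older continuous, which gives a uniform bound for $t\ge t_0$ in $C^{1,3/4}\subset A_0$.
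\end{proof}

\begin{lemma}\label{small}
Given $\rho,b,\varsigma>0$, there are $C$ and $\nu\in(0,1)$ such that the following holds whenever $\|u\|_\rho\le1$.
\begin{itemize}
\item[(i)] If $|\hat u(q)|\le\delta e^{b|q|}$ for all $q$, then $\|u\|_{\rho/2}\le C\delta^\nu$.
\item[(ii)] If $E\subset\Omega$ has measure at least $\varsigma$, then $\|u\|_{\rho/2}\le C\|u\|_{L^1(E)}^\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), sum the bound $|\hat u(q)|\le\delta^\nu e^{(b\nu-\rho(1-\nu))|q|}$ with $\nu$ small.

For (ii), we use Vessella's theorem \cite{Vessella}, in the form of \cite[Theorem 4]{AEWZ}. It states that if $|\partial^\gamma u|\le|\gamma|!\,\rho^{-|\gamma|}$ on a ball $B_{2L}$ for all multi-indices $\gamma$, and $E\subset B_L$ has positive measure, then $\|u\|_{L^\infty(B_L)}\le C\|u\|_{L^1(E)}^\nu$. The constants depend only on $\rho$, $L$ and $|E|$. Apply this to the periodic extension of $u$, and then use (i).
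\end{proof}

In particular, all equilibria lie in a bounded subset of one space $A_\rho$ with $\rho>0$. The topologies of $L^2$ and $X$ therefore agree on them.

\section{Local exact controllability}

\subsection{Structure of the linearized system}

We need estimates that are uniform over the following reference trajectories. For $\eta\in(0,1)$, let $\mathcal T(\eta)$ consist of the free solutions $y^*=(\mu,\phi)$ of some $(\mathcal P_\kappa)$, on an interval of length $T\le1$, such that for some $r$ and all $t$:
\begin{itemize}
\item[(a)] $\|y^*(t)\|_\eta\le1/\eta$;
\item[(b)] $y^*$ depends only on $x'$, and $V(t,\cdot)$ has a critical point $x_t'$ where its Hessian in $x'$ is $\le-\eta$ or $\ge\eta$;
\item[(c)] if $r<d$, then $\|a(t)-\bar a(t)\|\ge\eta$.
\end{itemize}
In Theorems \ref{obs} and \ref{local}, constants depend only on $\eta$, $\alpha$, $K$ and $\omega$. The linearization at $y^*$ is
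\begin{equation}\label{lin}
\begin{aligned}
\partial_tz_1&=\Delta z_1-\nabla\cdot[(z_2-2\kappa\mu z_1)\nabla V+a\nabla K*z_1],\\
\partial_tz_2&=\Delta z_2-\kappa\nabla\cdot[((1-\phi)z_1-\mu z_2)\nabla V+\mu(1-\phi)\nabla K*z_1]\\
&\qquad-\alpha z_2+1_\omega\theta .
\end{aligned}
\end{equation}

\subsection{Adjoint problem}

The adjoint of \eqref{lin} is
\begin{align}
-\partial_t\gamma_1&=\Delta\gamma_1-2\kappa\mu\nabla V\cdot\nabla\gamma_1+\kappa(1-\phi)\nabla V\cdot\nabla\gamma_2\nonumber\\
&\qquad-K*\nabla\cdot[a\nabla\gamma_1+\kappa\mu(1-\phi)\nabla\gamma_2],\label{adj1}\\
-\partial_t\gamma_2&=\Delta\gamma_2+\nabla V\cdot\nabla\gamma_1-\kappa\mu\nabla V\cdot\nabla\gamma_2-\alpha\gamma_2 .\label{adj2}
\end{align}

\begin{theorem}\label{obs}
Let $y^*\in\mathcal T(\eta)$ on $[0,T]$. If $\gamma(T)$ is a pair of trigonometric polynomials, then
\[
\|\gamma_1(0)-\bar\gamma_1(0)\|+\|\gamma_2(0)\|\le e^{C/T}\int_0^T\!\!\int_\omega|\gamma_2|\,dx\,dt .
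\]
\end{theorem}

\begin{proof}
Put $g(t)=(\gamma_1-\bar\gamma_1,\gamma_2)(T-t)$, and reverse time in the coefficients as well. The right-hand sides involve $\gamma_1$ only through its gradient, so $\partial_tg=\Delta g+\mathcal B(t)g$ for a linear operator $\mathcal B$. By (a) and the equation, $y^*$ is bounded in $C^1([0,T];A_{\eta/2})$. Hence
\[
\|\mathcal Bg\|_\rho+\|(\partial_t\mathcal B)g\|_\rho\le C(\|g\|_\rho+\|\nabla g\|_\rho),\qquad0\le\rho\le\eta/2 .
\]

Step 1: Analytic smoothing. As in Lemma \ref{basic}(ii), the quantity $\mathcal N(t)=\|g(t)\|_{\sigma(t-s)}$ satisfies $\mathcal N'\le C(1+\sigma^2)\mathcal N$ while $\sigma(t-s)\le\eta/2$. Choosing $\sigma$ so that the radius $\eta/2$ is attained at a given time $t>s$, we get
\[
\|g(t)\|_{\eta/2}\le e^{C/(t-s)}\|g(s)\| .
\]
Fix $0\le s<s+\tau\le T$, $I=[s+\tau/2,s+\tau]$ and $\rho=\eta/4$. By the equation, $g$, $\partial_tg$ and $\partial_t^2g$ are bounded in $A_\rho$ on $I$ by $e^{C/\tau}\|g(s)\|$. Normalize $g$ so that this bound equals one, and put $D=\int_I\int_\omega|g_2|\le C$. We call a quantity \emph{small} if it is at most $C\tau^{-C}D^\nu$ throughout $I$, for some $C$ and $\nu\in(0,1)$.

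Let $u$ take values in a Banach space, with $|u'|,|u''|\le C$ on $I$. For $0<h\le\tau/4$, Taylor's formula gives
\begin{equation}\label{time}
\sup_I|u|\le h^{-1}\int_I|u|+Ch,\qquad \sup_I|u'|\le2h^{-1}\sup_I|u|+Ch .
\end{equation}
Optimizing in $h$, we see that $u$ and $u'$ are small whenever $\int_I|u|$ is small.

Step 2: The solvent component. By \eqref{time}, $g_2$ is small in $L^1(\omega)$. By Lemma \ref{small}(ii) it is small in $A_{\rho/2}$, and by \eqref{time} so is $\partial_tg_2$. Equation \eqref{adj2} then shows that
\[
f=\nabla V\cdot\nabla g_1
\]
is small in $A_0$.

Step 3: Transport along the gradient flow. Fix $t\in I$ and write $x=(x',x'')$. Suppose that $x_t'$ is a maximum; for a minimum, reverse the flow below. By (a) and (b), the Hessian of $V$ is $\le-\eta/2$ on a ball $B'$ of radius $1/C$ around $x'_t$. The flow $\Phi_\sigma$ of $\nabla V$ therefore maps $B'$ into itself, and $|\Phi_\sigma(x')-x_t'|\le Ce^{-\eta\sigma/2}$. The derivative of $g_1$ along this flow is $f$. So, for $x'\in B'$ and every $\sigma>0$,
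\[
|g_1(x',x'')-g_1(x_t',x'')|\le\sigma\|f\|+Ce^{-\eta\sigma/2}.
\]
Optimizing in $\sigma$ bounds this by $C\|f\|^{1/2}$. The function $u=g_1(x',x'')-g_1(x_t',x'')$ satisfies $\|u\|_\rho\le2$. By Lemma \ref{small}(ii), it is small in $A_{\rho/2}$.

Let $\Pi$ denote the average in $x'$. Then $w=(1-\Pi)g_1=(1-\Pi)u$ is small in $A_{\rho/2}$, and by \eqref{time} so is $\partial_tw$. If $r=d$, then $w=g_1$.

Step 4: The transversal modes. Let $r<d$ and $G=\Pi g_1$. Since $a$ depends only on $x'$ and $G$ only on $x''$, we have $\nabla\cdot(a\nabla G)=a\Delta G$. Apply $1-\Pi$ to \eqref{adj1}. By Steps 2 and 3, every term is small in $A_0$ except possibly
\[
H=K*\big((a-\bar a)\Delta G\big).
\]
Hence $H$ is small too. By (a) and (c), there is $p\in\mathbb Z^r\setminus\{0\}$ with $|p|\le C$ and $|\hat a(p)|\ge1/C$. For $q\in\mathbb Z^{d-r}$,
\[
|\hat H(p,q)|=|\hat K(p,q)|\,|\hat a(p)|\,|q|^2|\hat G(q)| .
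\]
As $\hat G(0)=0$, assumption (A3) gives $|\hat G(q)|\le Ce^{C|q|}\|H\|$ for all $q$. By Lemma \ref{small}(i), $G$ is small.

Step 5: Telescoping. We have shown that $\|g(s+\tau)\|$ is small. Undoing the normalization and using Young's inequality, we find $C_1>0$ with
\[
\|g(s+\tau)\|\le e^{C/\tau}\|g(s)\|^{1-\nu}D^\nu\le e^{-1/\tau}\|g(s)\|+e^{C_1/\tau}D .
\]
Put $b=C_1/(C_1+1)$, $s_j=Tb^j$ and $\tau_j=s_j-s_{j+1}$. Then $(C_1+1)/\tau_j=C_1/\tau_{j+1}$, so
\[
e^{-C_1/\tau_j}\|g(s_j)\|-e^{-C_1/\tau_{j+1}}\|g(s_{j+1})\|\le\int_{s_{j+1}}^{s_j}\int_\omega|g_2| .
\]
Summing over $j\ge0$ proves the claim, because $g$ is bounded.
\end{proof}

\subsection{Exact controllability to trajectories}

\begin{theorem}\label{local}
There is $C$ with the following property. Let $y^*\in\mathcal T(\eta)$ on $[0,T]$. Let $y_0\in X$ have the same mean of the first component as $y^*$, and suppose that
\[
\delta:=e^{C/T}\|y_0-y^*(0)\|\le1/2 .
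\]
Then there is a control with $|\theta|\le\delta$ for which the solution of $(\mathcal P_\kappa)$ starting at $y_0$ satisfies $\|y-y^*\|\le\delta$ on $[0,T]$ and $y(T)=y^*(T)$.
\end{theorem}

\begin{proof}
Work first on a subinterval of length $\tau$, relabelled $[0,\tau]$. Let $z^0\in X$ have a first component of mean zero. Solutions of \eqref{lin} with $z(0)=z^0$ satisfy
\[
\int_\Omega z(\tau)\cdot\gamma(\tau)=\int_\Omega z^0\cdot\gamma(0)+\int_0^\tau\!\!\int_\omega\theta\gamma_2 .
\]
By Theorem \ref{obs}, the functional $\gamma_2|_{(0,\tau)\times\omega}\mapsto-\int z^0\cdot\gamma(0)$ is well defined and bounded for the $L^1$ norm. The Hahn--Banach theorem represents it by some $\theta\in L^\infty$. For this control $z(\tau)=0$, and \eqref{heat} gives
\[
\|\theta\|_{L^\infty}+\sup_t\|z(t)\|\le e^{C/\tau}\|z^0\| .
\]

Now use the same control in $(\mathcal P_\kappa)$, starting at $y^*(0)+z^0$. The difference $Z=y-y^*$ solves \eqref{lin} with an additional source $\nabla\cdot Q(t,Z)$, where $\|Q(t,Z)\|\le C\|Z\|^2$ for $\|Z\|\le1$. By \eqref{heat} and a continuity argument, $\sup\|Z-z\|\le C\sup\|z\|^2$ when $\sup\|z\|$ is small enough. Hence there is $C_2$ such that $e^{C_2/\tau}\|z^0\|\le1$ implies
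\[
\|\theta\|_{L^\infty}+\sup_t\|Z(t)\|\le e^{C_2/\tau}\|z^0\|,\qquad\|Z(\tau)\|\le e^{C_2/\tau}\|z^0\|^2 .
\]

Repeat this on consecutive intervals $[t_j,t_{j+1}]$ of lengths $\tau_j=\frac T3(\frac23)^j$, $j\ge0$. The numbers $E_j=e^{2C_2/\tau_j}\|Z(t_j)\|$ satisfy $E_{j+1}\le E_j^2$. On the $j$-th interval, $|\theta|$ and $\|Z\|$ are at most $E_j$. With $C=6C_2$ we have $E_0=\delta\le1/2$. Thus $E_j\le\delta^{2^j}$, and $Z(T)=0$.
\end{proof}

\begin{theorem}\label{traj}
Assume (A1)--(A3). Let $y^*$ be a free solution of $(\mathcal P)$ in $\Sigma$ on $[0,T]$, and suppose that $y^*(t_0)$ is $r$-regular for some $r$ and some $t_0\in(0,T)$. Then every $y_0\in\Sigma$ that is sufficiently close to $y^*(0)$ in $L^2$, and has the same mean of $m$, can be steered to $y^*(T)$ in time $T$ by an admissible control.
\end{theorem}

\begin{proof}
By Lemma \ref{basic} and continuity, on a short interval $[t_0,t_0+\tau]$ the solution $y^*$ belongs to some $\mathcal T(\eta)$ and satisfies $|m|<\phi<1$. Take $\theta=0$ up to time $t_0$. By Lemmas \ref{basic} and \ref{small}(i), $\|y(t_0)-y^*(t_0)\|\to0$ as $y_0\to y^*(0)$ in $L^2$. Apply Theorem \ref{local} on $[t_0,t_0+\tau]$, and then switch the control off.
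\end{proof}

If $\alpha>0$ and $\theta_*$ is small, the net rate $\alpha(1-\phi)+1_\omega\theta$ in this proof stays nonnegative. Such a drying process can thus be corrected exactly without adding any solvent.

\section{Selection of morphologies}

Throughout this section $\alpha=0$, so solvent is exchanged only in $\omega$.

\subsection{Existence of the target morphologies}

\begin{theorem}\label{targets}
Let $nR\le\pi$, $k_n>1$, $1\le r\le d$ and $\Phi\in(1/k_n,1)$. There is an equilibrium $(m,\phi)$ with $\bar m=0$ and $\bar\phi=\Phi$ that depends only on $x_1,\dots,x_r$ and has minimal period $2\pi/n$ in each of them. Its shape is as follows.
\begin{itemize}
\item Lamellar, if $r=1$: $m$ has the sign of $\cos nx_1$.
\item Columnar, if $r=2$: $m$ has the sign of $\cos nx_1+\cos nx_2$.
\item Bicontinuous, if $r=3$: each of $\{m>0\}$ and $\{m<0\}$ is connected in $\mathbb R^3$ and contains a full cubic lattice of lines.
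\end{itemize}
It belongs to a connected set of $r$-regular equilibria with $\bar m=0$ whose closure contains the constant state $(0,1/k_n)$.
\end{theorem}

\begin{proof}
Step 1: A fixed point problem. For $0\le s\le1$ put
\[
f_s(v)=\frac{s\sinh v}{1-s+s\cosh v},\qquad h_s(v)=\frac{s\cosh v}{1-s+s\cosh v},
\]
and for $s>1$ put $f_s=s\tanh$. For $0<s<1$ we have
\[
|f_s|<h_s<1,\qquad h_s\ge s,\qquad f_s'=h_s-f_s^2>0,\qquad h_s'=f_s(1-h_s).
\]
So if $V=K*f_s(V)$, both fluxes vanish for $(m,\phi)=(f_s(V),h_s(V))$, and this pair is an equilibrium.

Let $\ell=\pi/n$. Let $Y$ be the space of $C^1$ functions of $x'$ that are even and $2\ell$-periodic in each variable, symmetric under permutations, and satisfy $U(x'+(\ell,\dots,\ell))=-U(x')$. Let $P\subset Y$ be the cone of functions that are nonincreasing in each $x_i\in[0,\ell]$, and put $\psi=\sum_{i\le r}\cos nx_i$. For a trigonometric polynomial $U\in Y$ we have $U+C\psi\in P$ when $C$ is large. So $P-P$ is dense in $Y$.

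For $U\in P$ put $w=-\partial_1U$. Let $K_\ell$ be the $2\ell$-periodization of $K$ in $x_1$, and write $x=(x_1,\tilde x)$. Since $w$ is odd in $x_1$,
\begin{equation}\label{reflect}
(K*w)(x)=\int_{\mathbb R^{d-1}}\!\int_0^\ell\big[K_\ell(x_1-y_1,\tilde x-\tilde y)-K_\ell(x_1+y_1,\tilde x-\tilde y)\big]w(y)\,dy_1\,d\tilde y .
\end{equation}
For $x_1,y_1\in(0,\ell)$ we have $|x_1-y_1|<\operatorname{dist}(x_1+y_1,2\ell\mathbb Z)$. By (A2) and $R\le\ell$, the bracket is therefore nonnegative, and it is positive for $y$ near $x$. Thus $F(s,U)=K*f_s(U)$ maps $[0,\infty)\times P$ into $P$. The map $F$ is continuous and compact, $F(0,\cdot)=0$, and $F(s,U)=sK*U+o(\|U\|_{C^1})$ locally uniformly in $s$. By Lemma \ref{kernel}, the compact operator $K*$ on $Y$ has spectral radius $k_n$.

Step 2: A global branch. The properties in Step 1 are the hypotheses of Dancer's bifurcation theorem in cones \cite{Dancer}; see also \cite[Section 18]{Amann}. Its conclusion is that the closure of $\{(s,V):V=F(s,V),\ V\in P\setminus\{0\}\}$ has an unbounded component $\mathcal D$ through $p=(1/k_n,0)$.

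The point $p$ is the only point of $\mathcal D$ with $V=0$. Indeed, at any such point compactness gives $U\in P\setminus\{0\}$ with $U=sK*U$. Integration by parts shows that $\int U\psi>0$, and testing with $\psi$ gives $sk_n=1$.

The sets $\mathcal D\cap\{s\le s_1\}$ are compact, because $f_s$ is bounded. Fix $s_1\in(\Phi,1)$. By the boundary bumping theorem, the component $\mathcal D'$ of $p$ in $\mathcal D\cap\{s\le s_1\}$ meets $\{s=s_1\}$. The mean of $h_s(V)$ equals $1/k_n$ at $p$ and is at least $s_1$ where $s=s_1$. So it equals $\Phi$ at some point of $\mathcal D'\setminus\{p\}$. By boundary bumping again, the component of that point in $\mathcal D'\setminus\{p\}$ has $p$ in its closure. Its image under $(s,V)\mapsto(f_s(V),h_s(V))$ is the required connected set.

Step 3: Regularity and shape. Take any equilibrium in this set. It is analytic and not constant. By permutation symmetry, $w=-\partial_1m$ is then positive almost everywhere on $\{0<x_1<\ell\}$. By \eqref{reflect}, $\partial_1V<0$ everywhere on that set, and hence $\partial_1m<0$ there. The Hessian of $V$ at the origin is a multiple of the identity in $x'$, and
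\[
-\partial_1^2V(0)=\int(-\partial_1K)\,w>0 .
\]
Also $\phi-m^2=f_s'(V)$ is not constant. So the equilibrium is $r$-regular.

The function $m$ has the symmetries of $Y$ and decreases strictly in each $x_i\in[0,\ell]$. This gives $\bar m=0$ and the minimal period. For $r=1$ the symmetries force $m(\ell/2)=0$, and for $r=2$ they force $m=0$ on $x_1+x_2=\ell$. Monotonicity then gives the stated signs. For $r=3$,
\[
m(\ell,0,0)=m(0,\ell,0)>m(0,\ell,\ell)=-m(\ell,0,0),
\]
so $m(\ell,0,0)>0$. Hence $m>0$ on all lines through $2\ell\mathbb Z^3$ parallel to the axes. From any point, $m$ does not decrease along the segment to a nearest point of $2\ell\mathbb Z^3$. So $\{m>0\}$ is connected. The set $\{m<0\}$ is its translate by $(\ell,\ell,\ell)$.
\end{proof}

\begin{remark}\label{saddle}
For $n\ge2$, these equilibria do not locally minimize the free energy $\int\sum_\sigma u_\sigma\log u_\sigma-\frac12\int m\,K*m$ at fixed masses. Let $\xi=1$ for $|x_1|<\ell$ and $\xi=-1$ elsewhere in $\Omega$. The variation $\xi\,\partial_1u_\sigma$ preserves the masses. Since $\partial_1u_\sigma=u_\sigma(\sigma-m)\partial_1V$, the second variation equals
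\[
\iint K(x-y)\,\partial_1m(x)\,\partial_1m(y)\,\big(1-\xi(x)\xi(y)\big)\,dx\,dy .
\]
It is negative, because $\partial_1m$ changes sign across $x_1=\pm\ell$ and $R\le\ell$.
\end{remark}

\subsection{Dissolving the initial morphology}

\begin{lemma}\label{dissolve}
Let $(m_0,\phi_0)\in\Sigma$ with $\bar m_0=0$ and $m_0\not\equiv0$. There is an admissible control, vanishing for large times, such that:
\begin{itemize}
\item[(i)] $(m,\phi)(t)\to(0,c_0)$ in $X$, where $0<c_0\le1/(8\beta)$;
\item[(ii)] $m(t)\ne0$ for all $t$, and $\{m(t)/\|m(t)\|:t\ge t_2\}$ is precompact in $A_0$ for some $t_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with the feedback $\theta=-\theta_*u_+u_-$. Both with this feedback and with $\theta=0$, \eqref{species} is a linear equation for $u_\pm$ with uniformly bounded coefficients. Aronson's two-sided Gaussian bounds on its fundamental solution \cite{Aronson} give, since $\bar u_\pm=\bar\phi/2$,
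\[
C_A^{-1}\bar\phi(t-1)\le2u_\pm(t,x)\le C_A\bar\phi(t-1),\qquad t\ge1,
\]
with a fixed $C_A\ge1$. So $\bar\phi$ is positive and nonincreasing, and $\bar\phi'\le-\bar\phi^2/C$ for $t\ge1$. Switch the control off at a time $t_1$ when $c_0:=\bar\phi(t_1)\le1/(8\beta C_A)$.

For $t\ge t_1+1$ we have $0\le a\le\phi\le1/(8\beta)$, where $a=\phi-m^2$. Therefore
\[
\tfrac12\tfrac d{dt}\|m\|_{L^2}^2\le-\tfrac34\|\nabla m\|_{L^2}^2,\qquad
\tfrac d{dt}\|\phi-c_0\|_{L^2}^2\le-\|\nabla\phi\|_{L^2}^2+C\|m\|_{L^2}^2 .
\]
The solution converges exponentially in $L^2$ and, by Lemmas \ref{basic} and \ref{small}(i), also in $X$.

For (ii) we use Dirichlet quotients, as in \cite{BT}. Let $H$ be the space of mean-zero elements of $H^{-1}$, with norm $|\cdot|$. Write
\[
m'=-Am+B(t)m,\qquad A=-L_{c_0},\qquad B(t)m=-\nabla\cdot((a-c_0)\nabla K*m).
\]
The operator $A$ is self-adjoint on $H$. Since $|c_0\hat K|\le1/4$, the form $\langle Am,m\rangle$ is comparable to $\|m\|_{L^2}^2$. Since $|q|^2\hat K(q)$ is bounded, $\|B(t)\|_{H\to H}\le C\|a-c_0\|_{L^\infty}$. This norm is bounded and square integrable on $(0,\infty)$. While $m\ne0$, the quotient $\Lambda=\langle Am,m\rangle/|m|^2$ satisfies
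\[
\Lambda'=\frac{-2|Am-\Lambda m|^2+2\langle Am-\Lambda m,Bm\rangle}{|m|^2}\le\tfrac12\|B\|_{H\to H}^2 .
\]
So $\Lambda$ is bounded, and $(\log|m|)'\ge-C$. In particular $m$ never vanishes. For large $t$, the coefficient $a$ is uniformly smooth. Parabolic smoothing for the linear equation of $m$ then gives
\[
\|m(t)\|_{H^2}\le C\|m(t-1)\|_{L^2}\le C|m(t-1)|\le C|m(t)|\le C\|m(t)\| .
\]
The compact embedding $H^2\subset A_0$ completes the proof.
\end{proof}

\subsection{The bilinear limit system}

We now assume (A4). Small patterns are governed by $(\mathcal P_0)$:
\[
\partial_t\mu=\Delta\mu-\nabla\cdot(\phi\nabla K*\mu),\qquad\partial_t\phi=\Delta\phi+1_\omega\theta .
\]
Write $y\leadsto y'$ if $(\mathcal P_0)$ can be steered from $y$ to $y'$ in finite time with $|\theta|\le\theta_*$ and $0<\phi<1$. This relation is transitive. It is preserved when the first components of both states are multiplied by the same positive number.

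Let $E_N$ be the span of the functions $\cos Nx_i$ and $\sin Nx_i$, $i\le d$. We call $\chi=\sum_iB_i\cos(Nx_i-b_i)\in E_N$ \emph{full} if all $B_i>0$.

\begin{lemma}\label{bilinear}
Let $0<c_0\le1/(8\beta)$ and $0<c<1/k_N$. Let $\mu_0,\psi\in A_0$ have mean zero, with $\mu_0\ne0$ and $L_c\psi=0$, and let $\chi\in E_N$ be full. Then $(\mu_0,c_0)\leadsto(\psi+\chi,c)$.
\end{lemma}

\begin{proof}
Note that $c_0,c<1$, since $2\beta\ge k_N>1$. Also, $\psi$ is a trigonometric polynomial, since $\hat K(q)\to0$.

Step 1: Creating the lowest modes. Let the current state be $(\mu,c_0)$, with $\hat\mu(p)\ne0$, and let $q\cdot p\ne0$. For real $\varphi\in C_c^\infty((0,1)\times\omega)$, the control $h(\partial_t-\Delta)\varphi$ produces $\phi=c_0+h\varphi$, which returns to $c_0$ at time $1$. The derivative of $\hat\mu(1,q)$ with respect to $h$ at $h=0$ is
\[
-\frac{i}{|\Omega|}\int_0^1\!\!\int_\omega e^{\lambda(q,c_0)(1-t)}e^{-iq\cdot x}\,\varphi\;q\cdot\nabla V\,dx\,dt ,
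\]
where $V$ belongs to the free solution. For $t>0$, the function $q\cdot\nabla V$ is analytic in $x$, and its $p$-th Fourier coefficient is nonzero by (A3). So it does not vanish identically on $\omega$, and the derivative is nonzero for some $\varphi$. For a suitable small $h$ we get $\hat\mu(1,q)\ne0$, while any given finite set of nonzero coefficients stays nonzero.

Starting from a nonzero mode $p$ of $\mu_0$, create in this way a mode $e_i$ with $p_i\ne0$, then $(1,\dots,1)$, and then all of $e_1,\dots,e_d$. For $|q|^2\ge2$ we have $\lambda(q,c_0)\le-3/2<-5/4\le\lambda_1(c_0)$. Under the subsequent free evolution, therefore,
\[
e^{-\lambda_1(c_0)t}\mu(t)\to\zeta_0=\sum_iA_i\cos(x_i-a_i)\quad\text{in }A_0,\qquad\text{with all }A_i>0 .
\]

Step 2: Paths of eigenstates. Call $(\zeta,c')$ an \emph{eigenstate} if $0<c'<1$, $\zeta$ is a mean-zero trigonometric polynomial with $L_{c'}\zeta=\lambda\zeta$ for some $\lambda$, and $K*\zeta$ has a nondegenerate maximum. Consider a continuous path of eigenstates of bounded degree. By compactness, the free solutions $(e^{\lambda t}\zeta,c')$, $0\le t\le1$, lie in one class $\mathcal T(\eta)$ with $r=d$. Theorem \ref{local} gives one $\delta>0$ such that, all along the path,
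\[
\bar\mu=0,\quad\|(\mu,\phi)-(\zeta,c')\|\le\delta\quad\Longrightarrow\quad(\mu,\phi)\leadsto(e^\lambda\zeta,c') .
\]
Subdivide the path and rescale $\mu$ after each step. We find that its first point leads to its last point, up to a positive factor in the first component. In the same way, Step 1 gives $(\mu_0,c_0)\leadsto(\varrho\zeta_0,c_0)$ for some $\varrho>0$.

Step 3: The eigenvalue crossing. Put $\psi_n=\sum_{i\le d}\cos nx_i$, and take $c_*$ from Lemma \ref{kernel}. Follow the path
\[
(\zeta_0,c_0)\to(\psi_1,c_0)\to(\psi_1,c_*)\to(\psi_N,c_*)\to(\chi,c_*)\to(\chi,c).
\]
The first and fourth legs deform phases and positive amplitudes. The second and fifth change only the constant. The third is the segment $(1-s)\psi_1+s\psi_N$. It consists of eigenfunctions because $\lambda_1(c_*)=\lambda_N(c_*)$. Along it, the maximum of $K*\zeta$ at the origin is nondegenerate because $k_1,k_N>0$.

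Step 2 yields $(\mu_0,c_0)\leadsto(\varrho\chi,c)$ for some $\varrho>0$. Waiting at $(\psi_1,c_0)$ decreases the amplitude by any desired factor, since $\lambda_1(c_0)<0$. Waiting at $(\psi_N,c_*)$ increases it by any desired factor, since $\lambda_N(c_*)>0$. So \emph{every} $\varrho>0$ can be achieved.

Step 4: Letting $\psi$ emerge. Put $\lambda=\lambda_N(c)<0$. For small $s>0$, the free solutions $(e^{\lambda t}\chi+s\psi,c)$, $0\le t\le1$, lie in one class $\mathcal T(\eta)$. Fix $s<e^\lambda$ small enough. Theorem \ref{local}, followed by free evolution, gives
\[
(\chi,c)\leadsto(e^\lambda\chi+s\psi,c)\leadsto(s\chi+s\psi,c).
\]
Multiply by $1/s$ and choose $\varrho=1/s$ in Step 3.
\end{proof}

\subsection{Reaching a branch of equilibria}

The critical mode $\psi$ of a branch may have degenerate extrema, as it does for lamellae. The next proof avoids this difficulty by aiming at a stable manifold instead of at the equilibrium itself.

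\begin{lemma}\label{enter}
Let $(m_j,\phi_j)$ be equilibria with $\bar m_j=0$ and $m_j\ne0$ that converge to $(0,c)$, where $0<c<1/k_N$. Let $(m_0,\phi_0)$ be as in Lemma \ref{dissolve}. Then there are an index $j\ge1$ and an admissible control, vanishing for large times, for which the solution converges to $(m_j,\phi_j)$ in $X$.
\end{lemma}

\begin{proof}
Step 1: Rescaling. Put $\varepsilon_j=\|m_j\|$ and $\kappa_j=\varepsilon_j^2$. The stationary equation and the uniform smoothness of equilibria give $\|m_j\|_{H^2}\le C\|m_j\|_{L^2}$. Along a subsequence, therefore,
\[
y_j^*:=(m_j/\varepsilon_j,\phi_j)\to y^*=(\psi,c)\quad\text{in }X,\qquad L_c\psi=0,\quad\bar\psi=0 .
\]
Let $(m,\phi)$ be the solution from Lemma \ref{dissolve}. By continuity, there are times $t_j\to\infty$ with $\|m(t_j)\|=\varepsilon_j$. Along a further subsequence,
\begin{equation}\label{start}
(m(t_j)/\varepsilon_j,\phi(t_j))\to(\mu_0,c_0)\quad\text{in }X,\qquad\|\mu_0\|=1 .
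\end{equation}

Step 2: Solutions converging to $y_j^*$. We use the Lyapunov--Perron construction \cite{Henry}. Write the free system $(\mathcal P_\kappa)$ as $\partial_ty=\Delta y+\nabla\cdot F_\kappa(y)$. Put $\mathcal A=\Delta+\nabla\cdot DF_0(y^*)$, that is,
\[
\mathcal Az=\big(L_cz_1-\nabla\cdot(z_2\nabla K*\psi),\ \Delta z_2\big).
\]
For $y=y_j^*+z$, the system $(\mathcal P_{\kappa_j})$ becomes $\partial_tz=\mathcal Az+\nabla\cdot G_j(z)$, where
\[
G_j(z)=F_{\kappa_j}(y_j^*+z)-F_{\kappa_j}(y_j^*)-DF_0(y^*)z .
\]
We have $G_j(0)=0$, and $G_j\to G_\infty$ in $C^1$ on bounded sets, with $G_\infty(z)=-(z_2\nabla K*z_1,0)$.

The operator $\mathcal A$ is a first-order perturbation of $\Delta$. It generates an analytic semigroup on $X$ and has compact resolvent. For $\chi\in E_N$, the pair $(\chi,0)$ is an eigenvector with eigenvalue $\lambda=\lambda_N(c)<0$. Choose $\sigma\in(0,-\lambda)$ so that no eigenvalue has real part $-\sigma$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections to the right and to the left of this line. By \eqref{heat} and the exponential dichotomy, the operator
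\[
(\mathcal If)(t)=\int_0^te^{(t-s)\mathcal A}\Pi_-\nabla\cdot f(s)\,ds-\int_t^\infty e^{(t-s)\mathcal A}\Pi_+\nabla\cdot f(s)\,ds
\]
is bounded for the norm $\sup_{t\ge0}e^{\sigma t}\|f(t)\|$. Since $DG_\infty(0)=0$, the maps
\[
z\mapsto e^{\lambda t}(\chi,0)+\mathcal IG_j(z)
\]
are uniform contractions of a fixed small ball, for all small $\chi\in E_N$ and all large $j\le\infty$. For $j=\infty$ the fixed point is $e^{\lambda t}(\chi,0)$, because $G_\infty$ vanishes on it. The fixed points converge as $j\to\infty$. We obtain free solutions $y_j$ of $(\mathcal P_{\kappa_j})$ with
\begin{equation}\label{stable}
\lim_{t\to\infty}y_j(t)=y_j^*,\qquad\lim_{j\to\infty}\ \sup_{t\ge0}\|y_j(t)-(\psi+e^{\lambda t}\chi,c)\|=0 .
\end{equation}
Their first components have mean zero, by conservation of the mean.

Step 3: Choice of $\chi$. The gradients of the functions in $E_N$ span $\mathbb R^d$ at every point. By Sard's theorem, $K*(\psi+e^\lambda\chi)=K*\psi+k_Ne^\lambda\chi$ is a Morse function for almost every $\chi\in E_N$. Fix such a $\chi$ that is small and full. By \eqref{stable} and Lemma \ref{basic}(ii), there are $\tau,\eta>0$ such that $y_j|_{[1,1+\tau]}\in\mathcal T(\eta)$, with $r=d$, for all large $j$.

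Step 4: The control. Lemma \ref{bilinear} provides one control, independent of $j$, that steers $(\mathcal P_0)$ from $(\mu_0,c_0)$ to $(\psi+e^\lambda\chi,c)$. Apply it in $(\mathcal P_{\kappa_j})$ from time $t_j$ on. By \eqref{start}, \eqref{stable} and Lemma \ref{basic}(i), the distance from the resulting state to $y_j(1)$ tends to zero. For large $j$, Theorem \ref{local} steers this state to $y_j(1+\tau)$ with $|\theta|\le\theta_*$. Then switch the control off. The solution follows $y_j$ and converges to $y_j^*$.

After time $t_j$, the component $\mu$ is bounded and $\phi$ stays in a compact subset of $(0,1)$, both uniformly in large $j$. Hence $m=\varepsilon_j\mu$ satisfies $|m|<\phi<1$ for large $j$, and the control is admissible.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Assume (A1)--(A4) and $\alpha=0$. Let $(m_0,\phi_0)\in\Sigma$ with $\bar m_0=0$ and $m_0\not\equiv0$. Let $y^*$ be one of the following.
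\begin{itemize}
\item[(i)] The lamellar, columnar or bicontinuous equilibrium of Theorem \ref{targets}, for any $1\le n<N$, $1\le r\le d$ and $\Phi\in(1/k_n,1)$.
\item[(ii)] More generally, any element of a connected set $\mathcal C$ of $r$-regular equilibria with $\bar m=0$ whose closure contains a constant state $(0,c)$ with $0<c<1/k_N$.
\end{itemize}
Then there are a time $T<\infty$ and a control supported in $[0,T]\times\omega$, with $|\theta|\le\theta_*$, such that the solution of $(\mathcal P)$ stays in $\Sigma$ and
\[
(m,\phi)(t)=y^*\qquad\text{for all }t\ge T .
\]
\end{theorem}

\begin{proof}
For $n<N$, Lemma \ref{kernel} gives $k_n>k_N>1$. By Theorem \ref{targets}, case (i) is thus contained in case (ii).

Equilibria are uniformly analytic, and definite critical points persist under small perturbations. So each element of $\mathcal C$ has a neighborhood in $\mathcal C$ whose members, viewed as constant trajectories, lie in one class $\mathcal T(\eta)$ and satisfy $|m|<\phi<1$ with a uniform margin. Shrink this neighborhood. By Theorem \ref{local}, any two of its members can then be steered to each other by admissible controls. The classes of mutual reachability are therefore open in $\mathcal C$. Since $\mathcal C$ is connected, there is only one class.

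Choose a sequence in $\mathcal C$ that converges to $(0,c)$. By Lemma \ref{enter}, an admissible control brings the solution arbitrarily close to one of its terms. By Theorem \ref{local} we reach that term exactly, and from there we reach $y^*$.
\end{proof}

Neither condition on $m_0$ can be dropped. The mean of $m$ is conserved, and $m_0\equiv0$ forces $m\equiv0$ for every control. Since each target is itself an allowed initial state, one can also switch between any two of these morphologies.

In the setting of \cite{KM}, one has $\omega=\Omega$ and constant bounds $\theta_{min}\le\theta\le\theta_{max}$. Replacing $\theta$ by $\theta-\alpha(1-\phi)$ shows that Theorem \ref{main} applies there, on a square box and for any $\alpha\ge0$, provided that $\theta_{min}<-\alpha$ and $\theta_{max}>0$. In that case the control must keep compensating the evaporation after time $T$.

\section{Outlook on possible extensions}

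Theorem \ref{main} shows that a minimum-time problem of the kind suggested in \cite{KM} is feasible for these targets. The time $T$ in our proof depends on the data, and we have no quantitative bound for it. The global construction also adds solvent at some stages, as in solvent vapor annealing. It would be useful to know which targets remain reachable by evaporation alone.

We have not treated asymmetric blends globally, nor equilibria that are not connected to the mixed state. Surface evaporation in 3D also remains open. Our window may be an arbitrarily thin layer, but Step 2 of the proof of Theorem \ref{obs} does not apply to an observation on a surface.

\end{document}
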